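# The Tree Depth Needed for ℓ∞-Robust Margin Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin boosting fits a training set robustly under the weakest possible condition on its base classifiers. We determine how deep decision trees must be to meet this condition. We study worst-case sets of $n$ points with binary labels, in unrestricted dimension, whose classes are separated in $\ell_\infty$ by $\rho$ times the perturbation radius. For $2<\rho\le4$, the required depth is $\Theta(\sqrt n)$, and the best robust margin at depth $k$ is $\exp(-\Theta(n/k))$ for $9\sqrt n\le k\le n/100$. For $\rho>4$, the required depth drops to exactly $\lfloor\log_2n\rfloor$. For every fixed $\rho>4$, however, an inverse-polynomial margin is guaranteed if and only if the depth is $n^{\Omega(1)}$. By comparison, the weak learning condition of Abernethy, Awasthi and Kale needs depth $\Theta(n)$ when $2<\rho\le4$, and $n^{\Theta(1/\rho)}$ for fixed $\rho>4$.

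## 1. Introduction

Boosting is attractive as a defense against adversarial perturbations because it promises a robust model built from simple parts. Zhang et al. (2022) gave this promise a precise form. Their framework, MRBoost, maximizes the smallest voting margin over all perturbed training points. They showed that its weak learning condition is necessary for any voting ensemble to reach perfect adversarial training accuracy. They also separated this condition from that of the RobBoost framework of Abernethy et al. (2021), using one training point and a specially designed base class.

These results do not say when the condition holds. Consider bounded-depth decision trees, the first example of a base class in Zhang et al. (2022). Without an adversary, an ensemble of trees of depth $\lfloor\log_2n\rfloor$ fits any $n$ distinct points. With an adversary, the ensemble must fit $n$ cubes. This leads to our question:

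> *How deep must the trees be for boosting to fit every separated training set robustly, and what margin can it then achieve?*

Because the MRBoost condition is necessary, a lower bound for this question limits every method that votes over trees.

The answer depends on the ratio $\rho$ between the class separation and the perturbation radius. Cubes with different labels are disjoint once $\rho>2$. We find a second threshold at $\rho=4$.

| Worst case over $n$ points | $2<\rho\le4$ | fixed $\rho>4$ |
|---|---|---|
| Depth for a positive margin | $\Theta(\sqrt n)$ | $\lfloor\log_2n\rfloor$ |
| Depth for an inverse-polynomial margin | $\Theta(n/\log n)$ | $n^{\Omega(1)}$; any power suffices |
| Depth for the RobBoost condition | $\Theta(n)$ | $n^{\Theta(1/\rho)}$ |

**Contributions.** All results are for binary labels, $\ell_\infty$ perturbations and unrestricted dimension.

- For $2<\rho\le4$, we determine the required depth up to a constant factor, and the depth–margin trade-off up to a constant in the exponent (Theorem 1).
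- For $\rho>4$, we determine the required depth exactly. We also show that, for each fixed $\rho$, depth $n^{o(1)}$ can force the margin down to $n^{-\omega(1)}$ (Theorem 2).
- We measure the advantage of MRBoost over RobBoost on trees. The saving in worst-case depth is quadratic for $2<\rho\le4$ and exponential for fixed $\rho>4$ (Theorem 3).

## 2. Preliminaries

**Notation.** A training set is $S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$. We rescale the perturbation radius to $1$, so the adversary may move $x_i$ anywhere in $B_i=x_i+[-1,1]^d$. The set is *$\rho$-separated* if $\|x_i-x_j\|_\infty\ge\rho$ whenever $y_i\ne y_j$. A function $f$ is *robustly correct* at $x_i$ if $y_if>0$ throughout $B_i$. We assume $n\ge2$ and write $[m]=\{1,\dots,m\}$.

**Ensembles.** Each internal node of a decision tree compares one coordinate with a threshold. A *depth-$k$ ensemble* is a weighted average of trees of depth at most $k$ with leaves in $\{\pm1\}$. Allowing leaves in $[-1,1]$ gives the same functions. The robust margin and its worst-case optimum are

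$$
\mathrm{mg}(f,S)=\min_i\inf_{z\in B_i}y_if(z),\qquad
\tau_\rho(n,k)=\inf_S\sup_f\mathrm{mg}(f,S).
$$

Here $f$ ranges over depth-$k$ ensembles, with $k\ge1$, and $S$ ranges over $\rho$-separated sets of at most $n$ points in any dimension.

**Weak learning conditions.** For binary labels, the two conditions with edge $\tau>0$ read as follows.

- $\mathrm{WL}_{\mathrm{MR}}$: for every distribution on pairs $(i,z)$ with $z\in B_i$, some base classifier $h$ has $\mathbb E[y_ih(z)]\ge\tau$.
- $\mathrm{WL}_{\mathrm{Rob}}$: for every distribution on $S$, some base classifier is robustly correct with probability at least $(1+\tau)/2$.

An ensemble with margin $\tau$ implies $\mathrm{WL}_{\mathrm{MR}}$ with edge $\tau$. Our impossibility proofs use finitely many perturbed points, so by the minimax theorem they bound the edge too. Every bound on $\tau_\rho(n,k)$ below therefore also holds for the worst-case edge in $\mathrm{WL}_{\mathrm{MR}}$.

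### 2.1 Related Work

**Robust trees and boosting.** Chen et al. (2019) and Andriushchenko and Hein (2019) train robust tree ensembles. Moshkovitz et al. (2021) bound the depth and size of a single tree for separated data in terms of the dimension. Their lower bound uses parity, which gives only logarithmic depth in terms of $n$. Alon et al. (2021) and da Cunha et al. (2026) study what large-margin votes of simple classifiers can express without an adversary. Recent work on the sample complexity of robust learning (Montasser, 2026; Hanneke and Shaeiri, 2026) competes with a given class, whereas we ask whether the class contains a robust classifier at all.

**Robust memorization.** Egosi et al. (2025) and Kim et al. (2025) bound the size of a single ReLU network that fits separated data robustly. An $\ell_\infty$ width lower bound of Kim et al. holds in the range $2<\rho<4$, so the constant $4$ has appeared before in this area. We know of no earlier lower bound polynomial in $n$ on the depth of robust tree ensembles.

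**Polynomial methods.** We use Markov's inequality as in Nisan and Szegedy (1994), and force a function to grow block by block as in Beigel (1994). Lemma 4(ii) is an analogue of the weight-sensitive Markov inequality of Servedio et al. (2012). Our first hard instance is the row-versus-column problem underlying symmetric alternation (Russell and Sundaram, 1998). Its degree lower bound is short and may be folklore. The formula of Minsky and Papert (1969) does not serve directly, because one of its classes needs exponentially many cubes.

The DNF construction of Klivans and Servedio (2004), with the small-error polynomials of Buhrman et al. (1999), gives depth $O(\sqrt{n\log n})$ for our problem. We remove the logarithm. Our halving arguments adapt ideas of Blum (1992), Indyk (2001), and Wigderson and Yehudayoff (2012).

## 3. Depth and Margin of Robust Tree Ensembles

We address three questions:

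1. At what depth does $\mathrm{WL}_{\mathrm{MR}}$ hold on every separated training set?
2. How does the margin grow beyond that depth?
3. How much more depth does $\mathrm{WL}_{\mathrm{Rob}}$ need?

### 3.1 Separation at Most Four

Our first example consists of $2m$ points in $\mathbb R^{m\times m}$. The $i$-th positive point equals $2$ on row $i$ and $0$ elsewhere. The $j$-th negative point equals $-2$ on column $j$ and $0$ elsewhere. Call this set $S_m$. It is $4$-separated, and without an adversary the sum of the entries classifies it.

**Theorem 1.** *Let $2<\rho\le4$.*

*(a) Every linear combination of depth-$k$ trees is robustly correct on fewer than $m+2k^2$ points of $S_m$. In particular, $\tau_\rho(n,k)=0$ for $k\le\sqrt n/2$.*

*(b) For all $k$, we have $\tau_\rho(n,k)\le\exp(1-n/(66k))$.*

*(c) For $9\sqrt n\le k\le n$, we have $\tau_\rho(n,k)\ge\exp(-Cn/k)$, where $C$ is an absolute constant.*

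**Discussion.** Part (a) allows any number of trees, with any weights and leaf values. At depth $o(\sqrt m)$, no such model beats a constant classifier on $S_m$ by more than $o(1)$ in adversarial training accuracy.

MRBoost outputs a uniform vote over $T$ base classifiers. If this vote is robustly correct everywhere, its margin is at least $1/T$. By part (b), the worst case therefore requires

$$
k\ln(eT)\ge n/66,
$$

whatever sampler or weak learner is used. A single tree of depth $n$ always suffices (Appendix A.3). Hence $T$ rounds reduce the worst-case depth by at most a factor $O(\log T)$, and no number of rounds reduces it below $\sqrt n/2$.

### 3.2 Separation Above Four

When $\rho>4$, the gap between two opposite cubes is wider than a cube. No third cube can then pass both of the tests that bound this gap, which makes a halving argument possible.

**Theorem 2.** *Let $\rho>4$.*

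*(a) If $k<\lfloor\log_2n\rfloor$, then $\tau_\rho(n,k)=0$. If $k\ge\lfloor\log_2n\rfloor$, then*

$$
\tau_\rho(n,k)\ge(2n)^{-1-\log_Dn},\qquad D=\max\{2,\ k/\ln n\}.
$$

*(b) There are $c>0$ and $n_0$, depending only on $\rho$, such that for $n\ge n_0$ and $\lfloor\log_2n\rfloor\le k\le n^c$,*

$$
\tau_\rho(n,k)\le n^{-c\sqrt{\ln n/\ln k}}.
$$

**Discussion.** By part (a), robustness costs no extra depth in this regime. Together, the two parts show that for fixed $\rho$,

$$
\tau_\rho(n,k)\ge n^{-O(1)}\quad\Longleftrightarrow\quad k\ge n^{\Omega(1)}.
$$

The same equivalence holds for the existence of a robustly correct uniform vote of polynomial size. One direction is the bound $1/T$ above. For the other, the ensembles in part (a) use only $O(n^2)$ distinct tests. By Hoeffding's inequality and a union bound over test outcomes, a sample of $O(n^2/\tau^2)$ trees from such an ensemble with margin $\tau$ is robustly correct with positive probability.

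The construction for part (b) is a sequence of blocks of coordinates. Each block forces the ensemble to take a value $n^{\Omega(1)}$ times larger than before. When $k=n^{o(1)}$, each block multiplies the number of training points by only $n^{o(1)}$, so there is room for $\omega(1)$ blocks.

### 3.3 Comparison with Abernethy et al. (2021)

Let $k^{\mathrm{Rob}}_\rho(n)$ be the least depth at which $\mathrm{WL}_{\mathrm{Rob}}$ holds, with some positive edge, on every $\rho$-separated set of at most $n$ points.

**Theorem 3.** *If $2<\rho\le4$, then $n/12\le k^{\mathrm{Rob}}_\rho(n)\le n$. If $\rho>4$ is fixed and $L=\lceil(\rho-2)/4\rceil$, then for all sufficiently large $n$,*

$$
\tfrac1{16}\,n^{1/(2\lceil\rho\rceil)}\le k^{\mathrm{Rob}}_\rho(n)\le n^{1/L}\ln n+L.
$$

**Discussion.** Fix $\rho>4$ and $0<\gamma<1/(2\lceil\rho\rceil)$. At depth $n^\gamma$, the MRBoost condition holds with inverse-polynomial edge on every $\rho$-separated set. On some of these sets, the RobBoost condition fails for every positive edge. The separation of Zhang et al. (2022, Proposition 3) thus holds for a standard base class and with ensembles of polynomial size.

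## 4. Conclusion and Future Work

We determined the worst-case tree depth at which $\ell_\infty$-robust margin boosting becomes possible for binary labels. It is $\Theta(\sqrt n)$ for $2<\rho\le4$ and $\lfloor\log_2n\rfloor$ for $\rho>4$. At every fixed separation ratio, polynomially many rounds of MRBoost require polynomial depth in the worst case.

**Future Work.** The margin bounds in Theorem 2 do not match. For $\ln^2n\le k\le n^c$, the exponent of $1/n$ lies between $\sqrt{\ln n/\ln k}$ and $\ln n/\ln k$, up to constants. The exact exponent in Theorem 3 is also open. Our hard instances are high-dimensional, and we have not determined the joint dependence on $n$ and $d$.

Standard benchmarks fall on both sides of our threshold. The separations measured by Yang et al. (2020) give $\rho\approx3$ for SVHN (after removing three examples) and $\rho\approx7$ for CIFAR-10 at radius $8/255$. Our worst-case results do not say how hard these particular sets are.

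## A. Proofs of Section 3.1

### A.1 Intermediate Results

We identify $\{0,1\}^m$ with the subsets of $[m]$. A *$u$-biased* set contains each element independently with probability $u$. Trees on bits are assumed not to repeat a query along a path.

Depth-$k$ ensembles are closed under negation and averaging. They remain depth-$k$ ensembles when each input coordinate is fixed or replaced by a function of a single bit.

**Lemma 4.** *Let $g$ be a depth-$k$ ensemble on $\{0,1\}^m$, and let $q(u)$ be its mean on a $u$-biased set. Then $q'(0)=\sum_j(g(\{j\})-g(\emptyset))$. If $|q|\le M$ on $[0,1]$ for some $0<M\le1$, then*

*(i) $|q'|\le2k^2M$ on $[0,1]$;*

*(ii) $|q'(0)|\le22kM\ln(e/M)$.*

*Proof.* The formula for $q'(0)$ follows by differentiating $\sum_Jg(J)u^{|J|}(1-u)^{m-|J|}$. For a single tree, $q=(1-u)q_0+uq_1$, where $q_0,q_1$ belong to the two subtrees. By induction and averaging, $q$ is a polynomial of degree at most $k$, and

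$$
|q(u)|\le(|u|+|1-u|)^k\qquad(u\in\mathbb C).
$$

Part (i) is Markov's inequality for polynomials on $[0,1]$.

For (ii), let $G(\zeta)=q(\sin^2(\zeta/2))$. Then $|G|\le M$ on the real line, and everywhere

$$
|G(\zeta)|\le\cosh^k(\operatorname{Im}\zeta)\le e^{k(\operatorname{Im}\zeta)^2/2}.
$$

Put $\lambda=\ln(e/M)$ and $s=\sqrt{2\lambda/k}$. On the lines $|\operatorname{Im}\zeta|=s$ we have $|G|\le e^\lambda\le Me^{2\lambda}$. Hadamard's three-lines theorem gives $|G(\zeta)|\le Me^{2\lambda|\operatorname{Im}\zeta|/s}$ between them. Hence $|G|\le eM$ on the disc about $0$ of radius $s/(2\lambda)=(2\lambda k)^{-1/2}$. Cauchy's estimate yields

$$
|q'(0)|=2|G''(0)|\le8e\lambda kM\le22\lambda kM.\qquad\square
$$

For the next lemma, consider $N\ge2$ players divided into sides $V_+$ and $V_-$. Every two players on opposite sides play one match. Let $t_{vv'}=1$ if $v$ loses to $v'$, and $t_{vv'}=0$ otherwise. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

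**Lemma 5.** *There is a polynomial $G$ in the variables $t_{vv'}$, of degree at most $9\sqrt N$ and weight $e^{O(\sqrt N)}$, such that $yG\ge1/2$ whenever $V_y$ contains an unbeaten player.*

*Proof.* Let $T_D$ be the Chebyshev polynomial of degree $D$, and set

$$
\phi_D(x)=\frac{1-T_D(1-2x)}{2D^2x}.
$$

This is a polynomial of degree $D-1$, with $\phi_D(0)=1$ and $0\le\phi_D(x)\le1/(D^2x)$ on $(0,1]$. The Chebyshev recurrence shows that its weight is at most $7^D$.

Let $\ell_v=\sum_{v'}t_{vv'}$ count the losses of $v$. Put $D_s=\lceil2^{1-s}\sqrt N\rceil$ and $\delta_s=16^{-s}$. Define

$$
g_0(v)=1,\qquad
g_{s+1}(v)=\phi_{D_s}(\ell_v/N)^2\Big(1-2\sum_{v'}t_{vv'}\,g_s(v')\Big).
\tag{1}
$$

Suppose that $v^*\in V_y$ is unbeaten. We claim that

$$
g_s(v^*)=1,\qquad g_s\ge-\delta_s\ \text{ on }V_y,\qquad g_s\le\delta_s\ \text{ on }V_{-y}.
$$

This holds for $s=0$. Assume it for $s$. Every unbeaten player lies in $V_y$ and has $g_{s+1}=1$. Now let $v$ have $\ell\ge1$ losses.

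- If $v\in V_y$, the sum in (1) is at most $\ell\delta_s$. The bracket is therefore at least $1-2\ell\delta_s\ge-(\ell\delta_s)^2$.
- If $v\in V_{-y}$, then $v$ loses to $v^*$, so the sum is at least $1-\ell\delta_s$. The bracket is therefore at most $2\ell\delta_s-1\le(\ell\delta_s)^2$.

In both cases the claim follows from

$$
\phi_{D_s}(\ell/N)^2(\ell\delta_s)^2\le N^2\delta_s^2/D_s^4\le\delta_{s+1}.
$$

Let $J=\lceil\log_{16}(2N)\rceil\le\sqrt N$ and $G=\sum_{v\in V_+}g_J(v)-\sum_{v\in V_-}g_J(v)$. Then $yG\ge1-N\delta_J\ge1/2$. Since $\sum_{s<J}(D_s-1)\le4\sqrt N$, the degree is at most $8\sqrt N+J\le9\sqrt N$.

Weight is submultiplicative, and $\ell_v/N$ has weight at most $1$. So $G$ has weight at most $N\prod_{s<J}(3N\cdot49^{D_s})=e^{O(\sqrt N)}$. $\square$

### A.2 Proof of Theorem 1(a) and (b)

The cube of positive point $i$ contains every $\pm1$ matrix whose row $i$ is all $+1$. The cube of negative point $j$ contains every $\pm1$ matrix whose column $j$ is all $-1$.

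After rescaling, a linear combination of trees is an ensemble $f$. Let $A$ and $B$ index the positive and negative points at which $f$ is robustly correct. We may assume that both are nonempty. Let $Z$ be the set of $\pm1$ matrices with an all-plus row in $A$ or an all-minus column in $B$. Choose $z^*\in Z$ maximizing $|f|$, and call the maximum $M$.

Suppose that $f(z^*)=M$. For $J\subseteq B$, let $g(J)$ be the value of $f$ after the columns of $z^*$ in $J$ are overwritten with $-1$. All these matrices lie in $Z$, so $|g|\le M$. Moreover, $g(\emptyset)=M$ and $g(\{j\})<0$ for each $j\in B$. Thus $|q'(0)|>|B|M$, and Lemma 4 gives

$$
|B|<\min\{2k^2,\ 22k\ln(e/M)\}.
$$

If $f(z^*)=-M$, overwriting rows with $+1$ gives the same bound for $|A|$.

In either case $|A|+|B|<m+2k^2$. Now take $m=\lfloor n/2\rfloor\ge n/3$. If $k\le\sqrt n/2$, then $2k^2\le m$, which proves (a). If $f$ has positive margin, then $|A|=|B|=m$ and $\mathrm{mg}(f,S_m)\le M<e^{1-m/(22k)}$, which proves (b). $\square$

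### A.3 Proof of Theorem 1(c)

We may assume that both labels occur. Since $\rho>2$, each pair of opposite cubes is separated by a single threshold test. On input $z$, the winner of their match is the point whose cube lies on the same side of this test as $z$. If $z\in B_i$, then $i$ is unbeaten.

Apply Lemma 5 with $N\le n$. Each monomial is a $\{0,1\}$-valued tree of depth at most $9\sqrt n$, so $G$ divided by its weight is an ensemble of that depth. Its margin is $e^{-O(\sqrt n)}$. This proves (c) for $k<32\sqrt n$.

For larger $k$, let $b=\lfloor k^2/(1024n)\rfloor\ge1$. Split each class into teams of at most $b$ points, using $N\le n/b+2\le3n/b$ teams in total. Two opposite teams play a knockout: their first remaining members play, the loser leaves, and this repeats until one team is empty. A tree of depth less than $2b$ computes the outcome. If $z\in B_i$, the team containing $i$ is unbeaten.

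Lemma 5, applied to the teams, gives an ensemble of depth at most $18b\sqrt N\le32\sqrt{nb}\le k$. Its margin is $e^{-O(\sqrt N)}=e^{-O(n/k)}$. $\square$

A single knockout between the two whole classes gives one tree, of depth less than $n$, that is robustly correct everywhere.

## B. Proofs of Section 3.2

### B.1 Proof of Theorem 2(a)

If $k<\lfloor\log_2n\rfloor$, label $\{0,\rho\}^{k+1}$ by parity. Every depth-$k$ tree is uncorrelated with these labels, so no ensemble has positive margin.

Now let $k\ge\lfloor\log_2n\rfloor$. For each opposite pair $i,j$, fix a coordinate $a$ in which they differ by more than $4$, say $x_{ia}>x_{ja}+4$. Define

$$
A_{ij}=\{z_a\ge x_{ia}-1\}\supseteq B_i,\qquad A_{ji}=\{z_a\le x_{ja}+1\}\supseteq B_j.
$$

The gap between these sets exceeds $2$, so no cube meets both.

Consider the finitely many trees $\pm(2\cdot\mathbf 1_E-1)$, where $E$ is an intersection of at most $k$ of these sets, possibly none. Let $\tau$ be the best margin of an ensemble of these trees. By the minimax theorem, some distribution $P$ on pairs $(i,z)$ with $z\in B_i$ satisfies

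$$
|\mathbb E_P[y_i\mathbf 1_E(z)]|\le\tau\quad\text{for all such }E.
\tag{2}
$$

Suppose that $\tau\le(2n)^{-1-\log_Dn}$. We build $E$ one test at a time, starting from $\mathbb R^d$. The *mass* of an index $i$ is $P(\{i\}\times E)$. Let $N$ count the indices of positive mass. We also maintain a *pivot* index, initially one of mass at least $1/n$.

Suppose the pivot $i$ has mass $p\ge2\tau$ and $E$ has at most $k$ tests. By (2), the opposite class has total mass at least $p/2$. Some opposite index $j$ therefore has mass at least $p/(2n)$.

- If at most $N/D$ cubes of positive mass meet $A_{ji}$, intersect $E$ with $A_{ji}$ and make $j$ the pivot.
- Otherwise, intersect $E$ with $A_{ij}$ and keep the pivot.

Neither intersection reduces the mass of the resulting pivot, so $N\ge1$ throughout. A change of pivot divides $N$ by at least $D$, and hence occurs at most $\log_Dn$ times. The pivot's mass thus stays at least $n^{-1}(2n)^{-\log_Dn}\ge2\tau$, and we can take $k+1$ steps.

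Each step multiplies $N$ by at most $1-1/D$. But $n(1-1/D)^{k+1}<1$ for both possible values of $D$, a contradiction. $\square$

### B.2 Intermediate Results for Theorem 2(b)

Let $R=\lceil\rho\rceil$, and let $k$ be sufficiently large in terms of $R$. Fix an integer $w$ with $6R\le w\le\sqrt k$, and set

$$
t=w^2,\qquad p=k^{-4},\qquad b=k^{7Rt}.
$$

We may assume $k\ge16$, $\ln b\le k^2$ and $pt\le1/(4k^2)$.

For a signed measure $\sigma$ on a Boolean cube, let $\|\sigma\|_k$ be the maximum, over trees of depth at most $k$, of the sum of $|\sigma(E)|$ over the leaves $E$. The first lemma is a form of the XOR lemma for fair decision trees (Shaltiel, 2003).

**Lemma 6.** *For every depth-$k$ ensemble $g$, set $Y$, and signed measures $\sigma_1,\dots,\sigma_t$,*

$$
\Big|\int g(Y\cup X_1\cup\dots\cup X_t)\,d\sigma_1(X_1)\cdots d\sigma_t(X_t)\Big|\le\prod_a\|\sigma_a\|_k.
$$

*Proof.* It suffices to treat one tree, by induction on its depth. The claim is clear for a constant tree. If the root queries $i$, write $\sigma_a=\sigma_a^0+\sigma_a^1$ according to whether $i\in X_a$. In each of the $2^t$ resulting terms, the answer at the root is fixed. By induction, the integral is at most

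$$
\prod_a\big(\|\sigma_a^0\|_{k-1}+\|\sigma_a^1\|_{k-1}\big)\le\prod_a\|\sigma_a\|_k.\qquad\square
$$

Let $\mu_j$ be the law of a $p$-biased subset of $[b]\setminus\{j\}$. Given a multiset $\mathcal F$ of subsets of $[b]$, let $\nu_j$ be the law of $F\setminus\{j\}$, where $F$ is uniform among the members containing $j$.

**Lemma 7.** *There is a multiset $\mathcal F$ of size $k^{22w}$ such that every $j$ lies in at least a $p/2$ fraction of its members and satisfies $\|\mu_j-\nu_j\|_k\le k^{-2w}$.*

*Proof.* Draw $k^{22w}$ independent $p$-biased sets, and put $\delta=k^{-9w}$. There are at most $(2b+1)^{k+1}$ subcubes of codimension at most $k+1$. Since $\ln b\le k^2$, Hoeffding's inequality and a union bound give an outcome in which each of them has empirical frequency within $\delta$ of its probability.

This proves the first claim. It also gives $|\mu_j(E)-\nu_j(E)|\le4\delta/p$ for each leaf $E$ of a depth-$k$ tree on $[b]\setminus\{j\}$.

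At most $(k+1)^w\le k^{2w}$ leaves are reached with at most $w$ answers equal to $1$. Their total discrepancy is at most $4k^{2w}\delta/p\le4k^{-3w}$. The remaining leaves have $\mu_j$-mass at most $(kp)^{w+1}\le k^{-3w}$, and hence $\nu_j$-mass at most $5k^{-3w}$. The total is at most $10k^{-3w}\le k^{-2w}$. $\square$

We fix this $\mathcal F$ from now on.

**Lemma 8.** *Let $G_1,\dots,G_b$ be depth-$k$ ensembles on $\{0,1\}^b$, where $G_j$ does not query $j$. Suppose that $\Sigma:=\sum_j|G_j(\emptyset)|\ge4bk^{-2wt}$. Then there are $F\in\mathcal F$ and $X\supseteq F$ with*

$$
\sum_{j\in F}|G_j(X)|\ge k^{-5t}\Sigma.
$$

*Proof.* Flip signs so that every $G_j(\emptyset)\ge0$. Let $q(u)$ be the mean of $\sum_jG_j$ on a $u$-biased set. By Lemma 4(i), applied to the average of the $G_j$, moving $u$ by at most $1/(4k^2)$ changes $q$ by at most half of $\max_{[0,1]}|q|$. So some $u\in[1/(4k^2),1]$ has $|q(u)|\ge\Sigma/2$.

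Since $pt\le u$, a $u$-biased set is distributed as $Y\cup X_1\cup\dots\cup X_t$, where the sets are independent, each $X_a$ is $p$-biased, and $Y$ has a suitable bias. Fix $Y$ so that

$$
\sum_j\big|\mathbb E_{\mu_j^{\otimes t}}G_j(Y\cup X_1\cup\dots\cup X_t)\big|\ge\Sigma/2.
$$

Now expand

$$
\mu_j^{\otimes t}=(\mu_j-\nu_j)^{\otimes t}-\sum_{\emptyset\ne A\subseteq[t]}(-1)^{|A|}\,\nu_j^{\otimes A}\otimes\mu_j^{\otimes([t]\setminus A)}.
$$

By Lemmas 6 and 7, the first term contributes at most $bk^{-2wt}\le\Sigma/4$ over all $j$. Hence some nonempty $A$ satisfies

$$
\sum_j\mathbb E_{\nu_j^{\otimes A}\otimes\mu_j^{\otimes([t]\setminus A)}}|G_j|\ge2^{-t}\Sigma/4.
$$

Draw $X_a$ uniformly from $\mathcal F$ for $a\in A$, and as a $p$-biased set otherwise, all independently. Put $X=Y\cup\bigcup_aX_a$. The $j$-th expectation above is the mean of $|G_j(X)|$ conditioned on $j\in\bigcap_{a\in A}X_a$. This event has probability at least $(p/2)^t$. So for any fixed $a\in A$,

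$$
\mathbb E\sum_{j\in X_a}|G_j(X)|\ge(p/4)^t\,\Sigma/4\ge k^{-5t}\Sigma.
$$

Some outcome attains this bound, and we take $F=X_a$. $\square$

A *block* has $b$ main coordinates, with unit vectors $e_1,\dots,e_b$, together with flag coordinates indexed by the words in $[5k^2]^R$. Write $d_0$ for its dimension.

**Lemma 9.** *There is a set $\mathcal W\subset\mathbb Z^{d_0}$ of at most $k^{25Rw}$ points, each with a flag coordinate equal to $R$, that has the following property. Let $f$ be a depth-$k$ ensemble on a block, with $f(0)=M\ge k^{-wt}$ and $f(Re_j)\le0$ for all $j\in[b]$. Then $|f(z)|\ge k^tM$ for some $z\in\mathcal W+\{0,1\}^{d_0}$.*

*Proof.* The flags stay at $0$ until Step 4.

*Step 1: find a level with large differences.* Let $z^{j\to a}$ be $z$ with main coordinate $j$ set to $a$. We have $\sum_j(f(0)-f(Re_j))\ge bM$. By telescoping, there is $\ell\in\{0,\dots,R-1\}$ such that the ensembles

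$$
G_j(z)=\tfrac12\big(f(z^{j\to\ell+1})-f(z^{j\to\ell})\big)
$$

satisfy $\sum_j|G_j(0)|\ge bM/(2R)$. Note that $G_j$ does not query coordinate $j$.

*Step 2: raise many coordinates to that level.* For $i=0,\dots,\ell$ we construct sets $U_0=[b]$ and $U_i=U_{i-1}\cap F_i$ with $F_i\in\mathcal F$, and points

$$
z^{(i)}\in\sum_{a=1}^i\mathbf 1_{U_a}+\{0,1\}^b.
$$

We require that $z^{(i)}$ equal $i$ on $U_i$ and that

$$
\sum_{j\in U_i}|G_j(z^{(i)})|\ge k^{-5ti}\,bM/(2R).
\tag{3}
$$

Start with $z^{(0)}=0$. The right side of (3) is always at least $4bk^{-2wt}$, because $M\ge k^{-wt}$ and $w\ge6R$. We may therefore apply Lemma 8 to the functions $X\mapsto G_j(z^{(i)}+\mathbf 1_{X\cap U_i})$ for $j\in U_i$, using the zero function for the other $j$. It returns $F_{i+1}$ and $X\supseteq F_{i+1}$. The point $z^{(i+1)}=z^{(i)}+\mathbf 1_{X\cap U_i}$ meets all the requirements.

*Step 3: turn large differences into a large value.* Let $z=z^{(\ell)}$. For $j\in U_\ell$ we have $2G_j(z)=f(z+e_j)-f(z)$. Choose $U\subseteq U_\ell$ on which these differences have one sign and which carries at least half of the sum in (3). By Lemma 4(i), some $X\subseteq U$ satisfies

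$$
|f(z+\mathbf 1_X)|\ge\frac{k^{-5tR}\,bM}{4Rk^2}=\frac{k^{2Rt}M}{4Rk^2}\ge2^Rk^tM.
$$

The point $z+\mathbf 1_X$ still lies in $\sum_{a=1}^\ell\mathbf 1_{U_a}+\{0,1\}^b$. Fix the main coordinates at this point.

*Step 4: raise a flag.* We build a word $\omega\in[5k^2]^R$ one letter at a time. Given the current prefix and $J\subseteq[5k^2]$, consider adding $1$ to every flag whose index extends the prefix by a letter of $J$. Let $g(J)$ be the resulting value of $f$.

Some nonempty $J$ has $|g(J)|\ge|g(\emptyset)|/2$. Otherwise Lemma 4(i) would give $\tfrac52k^2|g(\emptyset)|\le2k^2|g(\emptyset)|$. Apply this $J$ and append any of its letters to the prefix.

After $R$ steps we have $|f|\ge k^tM$. The flag with index $\omega'$ equals $\lambda_\omega(\omega')$ or $\lambda_\omega(\omega')+1$, where $\lambda_\omega(\omega')$ is the length of the longest common prefix of $\omega$ and $\omega'$.

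Let $\mathcal W$ consist of all points $(\sum_{a=1}^\ell\mathbf 1_{U_a},\ \lambda_\omega)$, over all choices of $\ell<R$, of $F_1,\dots,F_\ell\in\mathcal F$, and of $\omega$. This set does not depend on $f$. We have $\lambda_\omega(\omega)=R$ and $|\mathcal W|\le R\,k^{22Rw}(5k^2)^R\le k^{25Rw}$. $\square$

### B.3 Proof of Theorem 2(b)

Use $w+1$ blocks. For every $0\le\ell\le w$, every $v_1,\dots,v_\ell\in\mathcal W$ and every $j\in[b]$, include the points

$$
(v_1,\dots,v_\ell,0,\dots,0)\ \text{ with label }+1,\qquad
(v_1,\dots,v_\ell,Re_j,0,\dots,0)\ \text{ with label }-1.
$$

There are at most $(w+1)|\mathcal W|^w(b+1)\le k^{33Rw^2}$ points.

To check separation, take a positive point with parameter $\ell$ and a negative point with parameter $\ell'$. If $\ell\le\ell'$, they differ by $R$ in a main coordinate of block $\ell'+1$. If $\ell>\ell'$, they differ by $R$ in a flag of block $\ell$.

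Suppose that an ensemble $f$ has margin at least $k^{-wt}$. We claim that for each $\ell\le w$ there are $v_a\in\mathcal W$ and $z_a\in v_a+\{0,1\}^{d_0}$ with

$$
f(z_1,\dots,z_\ell,0,\dots,0)\ge k^{(\ell-w)t}.
$$

For $\ell=0$ this is the margin assumption. Given the claim for $\ell$, regard $f$ as a function of block $\ell+1$. It is negative at every $Re_j$, since those inputs lie in negative cubes. Lemma 9 gives $z_{\ell+1}$ at which $|f|\ge k^{(\ell+1-w)t}$. If $\ell<w$, this input lies in a positive cube, and the claim follows for $\ell+1$. If $\ell=w$, we get $|f|>1$, which is impossible.

Every ensemble therefore has margin less than $k^{-w^3}$. Choose

$$
w=\Big\lfloor\sqrt{\frac{\ln n}{33R\ln k}}\Big\rfloor,
$$

so that the set has at most $n$ points. For small $c$ and large $n$, the assumed range of $k$ ensures that $k$ is sufficiently large and $6R\le w\le\sqrt k$. Finally, $w^3\ln k\ge c\ln n\sqrt{\ln n/\ln k}$ for small enough $c$. $\square$

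## C. Proofs of Section 3.3

### C.1 Intermediate Results

**Lemma 10.** *Let $\Gamma$ be a $D$-regular bipartite graph between the two classes of a training set, with second largest adjacency eigenvalue at most $\lambda$. Suppose that each point $v$ has a perturbation $z_v\in B_v$ such that, for every coordinate $a$, at most one neighbor $v'$ has $|z_{va}-x_{v'a}|>1$. If $k\le(D-\lambda)/4$, then no depth-$k$ tree is robustly correct on more than half of the points.*

*Proof.* Call a point *good* if the tree is robustly correct there, and *bad* otherwise. Let $v$ be good. The path of $z_v$ reads at most $k$ coordinates. For all but $k$ neighbors $v'$, the cube $B_{v'}$ contains a point that agrees with $z_v$ on these coordinates. Such a neighbor is bad. So $v$ has at most $k$ good neighbors.

Let $A$ and $B$ be the good positive and good negative points. Let $e_g$ count the edges with two good ends and $e_b$ those with two bad ends. Then $e_g\le k\min\{|A|,|B|\}$. If more than half of the points are good, regularity gives $e_b<e_g$.

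Let $U$ consist of $A$ and the bad negative points. Then $B\subseteq U^c$, and the number of edges leaving $U$ is

$$
e_g+e_b<2k\min\{|U|,|U^c|\}.
$$

The spectral bound on edge expansion says that this number is at least $\frac{D-\lambda}2\min\{|U|,|U^c|\}$, a contradiction. $\square$

### C.2 Proof of Theorem 3

**The case $2<\rho\le4$.** The single tree of Appendix A.3 gives the upper bound. For the lower bound, apply Lemma 10 to $S_m$ with $m=\lfloor n/2\rfloor$ and the complete bipartite graph, so that $D=m$ and $\lambda=0$. For positive point $i$, take the matrix that is $+1$ on row $i$ and $-1$ elsewhere. For negative point $j$, take the matrix that is $-1$ on column $j$ and $+1$ elsewhere. Then $\mathrm{WL}_{\mathrm{Rob}}$ fails under the uniform distribution whenever $k\le m/4$, and $m/4\ge n/12$.

**Lower bound for $\rho>4$.** We use a random Cayley graph, as in Alon and Roichman (1994). Let

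$$
R=\lceil\rho\rceil,\qquad s=\lfloor\log_2n\rfloor,\qquad D=\lfloor(n/8)^{1/(2R)}\rfloor-1.
$$

Draw $D$ independent generators in $\mathbb F_2^s$, each with first bit $1$ and its other bits uniform.

The probability that some nonempty set of at most $2R$ generators sums to zero is at most $(D+1)^{2R}2^{1-s}\le1/2$. The character of the first bit has eigenvalue $-D$. The eigenvalue of every other nontrivial character is a sum of $D$ independent signs, and exceeds $D/2$ with probability at most $e^{-D/8}$. For large $n$ we may therefore fix generators with no such short relation and with $\lambda\le D/2$.

Label each vertex by its first bit. For every vertex $u$ and generator $a$, define a coordinate

$$
x_v(u,a)=\min\{R,\ \mathrm{dist}_a(u,v)\},
$$

where $\mathrm{dist}_a$ is the graph distance after the edges of generator $a$ are deleted.

Any two distinct vertices $u,v$ differ by $R$ in some coordinate $(u,a)$. If their graph distance is at least $R$, any $a$ works. Otherwise, take $a$ on a shortest path between them. That path uses $a$ exactly once, so a path of length less than $R$ avoiding $a$ would give a short relation.

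In coordinate $(u,a)$, only the neighbor $v+a$ can differ from $v$ by more than $1$. Lemma 10 thus applies with $z_v=x_v$, and $\mathrm{WL}_{\mathrm{Rob}}$ fails for $k\le D/8$. For large $n$, we have $D/8\ge n^{1/(2R)}/16$.

**Upper bound for $\rho>4$.** Note that $\rho>4L-2$. It suffices to achieve robust accuracy above $1/2$ under every distribution $P$ on $S$. Indeed, the best accuracy is a maximum of finitely many linear functions of $P$, so compactness then gives a uniform positive edge.

If the two classes have unequal mass, a constant tree works. Otherwise, discard the points of mass zero and put $D=n^{1/L}$. For an intersection $E$ of threshold tests, let $E^{+r}$ be the set obtained by relaxing every threshold by $r$.

We maintain such a set $E$, a pivot $v$ with $x_v\in E$, and a counter $\ell$. Initially $E=\mathbb R^d$ and $\ell=L$. Let $N\ge1$ be the number of training points in $E^{+2\ell}$.

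As long as $E^{+2}$ contains a point $x_{v'}$ whose label differs from that of $v$, choose a coordinate $a$ in which the two differ by more than $4L-2$. By symmetry, assume $x_{v'a}>x_{va}+4L-2$.

- If at least $N/D$ of the points in $E^{+2\ell}$ have $a$-th coordinate above $x_{va}+2\ell$, add the test $z_a\le x_{va}$ to $E$. This multiplies $N$ by at most $1-1/D$.
- Otherwise, replace $(E,v,\ell)$ by $(E^{+2}\cap\{z_a\ge x_{v'a}\},\ v',\ \ell-1)$. In terms of the old values, every point now counted lies in $E^{+2\ell}$ and has $a$-th coordinate at least $x_{v'a}-2\ell+2>x_{va}+2\ell$. So the new count is less than $N/D$.

The first case occurs at most $D\ln n$ times. The second occurs fewer than $L$ times, so $\ell$ stays positive. The process therefore stops with at most $D\ln n+L$ tests.

At that point $E^{+1}$ contains $B_v$ and misses the cube of every remaining point of the opposite label. The tree that predicts $y_v$ on $E^{+1}$ and $-y_v$ elsewhere has robust accuracy at least $1/2+P(v)>1/2$. $\square$
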